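# Learning to Cache a Large Catalogue from Hits Alone: Exact Efficiency and a Universal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache with $M$ slots serves a catalogue of $F\gg M$ files of unknown popularity. Its controller sees only the requests for the files it holds, and pays $w$ for each fetch. Let $I$ be the traffic that a fully informed cache would serve. When $I$ is of order $F$, we determine the optimal cache efficiency (hits minus fetch cost) up to $o(F)$, for every popularity profile that is skewed and not dominated by a single file. It is the value of a deterministic concave program. No policy does better, even if it knows the profile up to a permutation of the files, and a policy that knows nothing about the profile comes arbitrarily close.

For Zipf profiles with exponent $\rho<1$, the optimal efficiency first grows as the power $1/(1-\rho)$ of the horizon. For large $\kappa=I/F$, the limiting regret per file is
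$$\ln\kappa-2\ln\ln\kappa+w\log^*\kappa+O(1),$$
and an optimal policy makes $\log^*\kappa+O(1)$ fetches per file. The role of the fetch cost changes at $\rho=1/2$, and again at $\rho=1$, where the optimal efficiency is $(I-wF)_++o(F)$.

## I. Introduction

A cache at the edge of a wireless network holds a tiny part of the content that its users may request. Skewed popularity makes such a cache useful, but only after its controller has found the popular files.

Blasco and Gündüz [1] study a model in which this search is expensive. The controller sees a request only when the file is in the cache, and every fetch consumes backhaul bandwidth. They treat the problem as a combinatorial multi-armed bandit (MAB) with switching cost, and bound the regret for a fixed catalogue as time grows. Other questions are left to simulation. What fraction of the informed performance can be reached? How does it depend on the skewness, the cache size, the demand and the number of files? When is the net gain positive at all?

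We answer these questions for large catalogues of equal-sized files. Our contributions are the following.

- We prove an upper bound on the efficiency of every policy, including those that know all the request rates and lack only their assignment to files (Theorem 1).
- We give a policy that approaches this bound with no knowledge of the profile (Theorem 2). Knowing the popularity law therefore has no first-order value. After a pilot phase, the tests can be scheduled in advance, and a single hit decides whether a file deserves a closer look.
- For Zipf profiles we find the limiting sampling and switching regrets per file, each up to an additive constant (Theorem 3).
- We extend the Zipf formula to horizons in which only a vanishing fraction of the catalogue can be tried (Theorem 4), and identify two thresholds in the skewness (Theorem 5).

Section II reviews earlier work and Section III gives the model. Section IV contains the general results and Section V applies them to Zipf profiles. Section VI concludes. The proofs are in the appendices.

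## II. Related Work

For a fixed set of arms and a growing horizon, the optimal logarithmic regret was found by Lai and Robbins [2]. Agrawal, Hegde and Teneketzis [3] attained it with multiple plays and switching costs. Gap-dependent bounds for caching with hit-only feedback appear in [1] and [4]. Adversarial bandits with switching costs are studied in [5], [6] and [7]. These results do not determine the optimal efficiency on a given profile while the regret is still comparable to the reward. Large catalogues are considered in [8], in a system that observes all requests.

With a known prior, switching costs rule out an optimal index policy [9], although constant-factor approximations exist [10]. Whittle's relaxation [11] gives asymptotically optimal policies when the prior, the horizon and the fraction of active arms are fixed [12]. Here the popularity law is unknown, the fraction $M/F$ vanishes, and the optimum is set by an equally small fraction of the files.

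Sharp results for infinitely many arms [13], [14] concern a single play and a known reservoir of bounded means. A logarithm of the horizon per arm, like the first term in Theorem 3, occurs for a single play in [15]. An iterated logarithm also governs the number of adaptive rounds needed to identify the best arms [16].

We use several established ideas. Exponential detection probabilities come from Koopman's search theory [17]. A deterministic limit for a different discovery problem is obtained in [18], and cheap screening followed by careful measurement is the principle of distilled sensing [19]. Competing with an oracle that knows the parameters up to a permutation comes from compound decision theory [20] and competitive distribution estimation [21]. To our knowledge, the limit found here, its attainment without a prior, and the resulting Zipf laws are new.

## III. System Model

There are $F$ files of unit size and $M$ cache slots, initially empty. Requests for file $f$ form a Poisson process of rate $\theta_f$, independently across files. The popularity profile is $\Theta=(\theta_1,\dots,\theta_F)$, the total rate is $U=\sum_f\theta_f$, and the horizon is $T$.

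A policy, possibly randomised, chooses the cache content $\mathcal M(t)$, with $|\mathcal M(t)|\le M$, from the hits observed before time $t$. It makes finitely many changes. Each fetch costs a fixed $w\ge0$, and evictions are free. The *cache efficiency* is
$$G=\int_0^T\sum_{f\in\mathcal M(t)}\theta_f\,dt-w\cdot(\text{number of fetches}).$$
This is a continuous-time, equal-size version of the objective in [1].

The *informed upper bound* $I$ is $T$ times the sum of the $M$ largest rates. We write
$$\kappa=I/F .$$
The optimal efficiency on the profile $\Theta$ is
$$G^*=\sup_\pi\ \min_\sigma\ \mathbb E_{\pi,\sigma}[G].$$
Here $\sigma$ ranges over the assignments of the rates to the file labels. The policy $\pi$ may depend on $\Theta$, but not on $\sigma$.

We consider sequences of systems with $F/M\to\infty$ that satisfy three conditions.

- **(A1)** $\kappa$ stays between two positive constants.
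- **(A2)** No file dominates: $T\max_f\theta_f=o(I)$.
- **(A3)** The profile is skewed: $\frac MF\,UT\,\ln\frac FM=o(I)$.

Condition (A1) selects the time scale of the search. The quantity $\frac MFUT$ in (A3) is the traffic served by a randomly filled cache. Condition (A2) forces $M\to\infty$. No parametric form is assumed for $\Theta$.

## IV. Learning the Optimal Cache Content: Exact Efficiency

### A. Search plans for optimal caching

In this section and in Appendix A we choose the unit of time so that $T=F/M$. Sharing the cache equally would then give each file one unit of time. In these units, define
$$\nu=\frac1M\sum_f\delta_{\theta_f},\qquad \bar\nu(x)=\nu((x,\infty)).$$

Suppose that a fraction $g(x)$ of the files of rate $x$ has been discovered, and that a fraction $m$ of the cache is available to hold them. The best hit rate, divided by $M$, is
$$H_\nu(g,m)=\sup\Big\{\int x\,h(x)\,d\nu:\ 0\le h\le g,\ \int h\,d\nu\le m\Big\}.\tag{1}$$
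In particular, $H_\nu(1,1)=\kappa$.

A *plan* is a random, nondecreasing, right-continuous step function $Y$ on $[0,1]$, with $Y(0)=0$. Its number of jumps $J$ has finite mean, and
$$\mathbb E\,Y(s)=\int_0^su(s')\,ds'\quad\text{for some }u:[0,1]\to[0,1].$$
The value $Y(s)$ represents the time for which a typical file has been tested by time $sT$. Each jump is one test and costs one fetch. The tests occupy a fraction $u(s)$ of the cache.

A file of rate $x$ has scored a hit by time $sT$ with probability
$$g_s(x)=1-\mathbb E\,e^{-xY(s)} .$$
The value of a plan and the optimal value are
$$v(\nu,Y)=\int_0^1H_\nu\big(g_s,1-u(s)\big)\,ds-w\,\mathbb EJ,\qquad V(\nu,w)=\sup_Y v(\nu,Y).\tag{2}$$
The objective is concave in the law of $Y$, and involves no observations or beliefs. Clearly $0\le V\le\kappa$.

### B. The test, audit and serve algorithm

A *test* of length $y$ fetches a file and holds it for time $y$. If there is at least one hit, the test is followed by an *audit*. The file is held for a further time $D$, and $\hat\theta_f$ is the number of hits during the audit divided by $D$.

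The test, audit and serve (TAS) algorithm needs only $F$, $M$, $T$, $w$ and an integer $R\ge4$. It divides the horizon into equal rounds $0,\dots,R-1$, and sets
$$\eta=1/R,\qquad D=16\eta^{-3}\ln(F/M),\qquad \bar y=\eta^{-1}\ln(1/\eta).$$

> **Algorithm 1: TAS**
>
> **1. Pilot (round 0).** Select each file independently with probability $\eta/2$. Using all slots, give each selected file a test of length 1. Form
> $$\hat\nu=\frac1M\sum_{f\text{ audited},\ \hat\theta_f>0}\frac{2}{\eta\,(1-e^{-\hat\theta_f})}\ \delta_{\hat\theta_f}.$$
>
> **2. Planning.** Choose a plan with $v(\hat\nu,Y)\ge V(\hat\nu,w)-\eta$, and forget the pilot's audits. Let $u_i$ be the average of $u$ over $[(i-1)/R,i/R]$. Independently, each file is left out with probability $2\eta$. Otherwise it draws its own copy of $Y$ and sets $Y_i=\min\{Y(i/R),\bar y\}$.
>
> **3. Round $i=1,\dots,R-1$.** Reserve $m_i=\lceil M((1-2\eta)u_i+\eta)\rceil$ slots. Use them to give a test of length $Y_i-Y_{i-1}$ to every unaudited file for which this length is positive. Fill the other slots with the previously audited files that have the largest estimates.

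Tests are run in any order, each starting as soon as a reserved slot is free. If a round ends with unfinished tests or audits, the algorithm empties the cache and stops.

### C. Efficiency bounds

The difficulty in proving a converse is that a general policy is adaptive. It can use all its observations to decide which file to test and for how long. If it knows $\Theta$, it also knows which rates it has not yet found.

We show that every run of such a policy defines a plan, and that its discoveries cannot much exceed those predicted by that plan.

**Theorem 1.** *Assume (A1)–(A3), and assign the rates to the labels uniformly at random. For every sequence of policies, which may depend on $\Theta$,*
$$\mathbb E\big[(G-F\,V(\nu,w))_+\big]=o(F).$$

In the other direction, skewness makes hits during tests rare, so all the audits together take negligible cache time. Condition (A2) lets the pilot estimate the values of all plans at once.

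**Theorem 2.** *Assume (A1)–(A3) and fix $R$. For every assignment of rates to labels, TAS satisfies*
$$\mathbb E[G]\ge F\big(V(\nu,w)-C/R-o(1)\big),$$
*where $C$ depends only on $w$ and the upper bound on $\kappa$. Consequently,*
$$G^*=F\,V(\nu,w)+o(F).$$

Both theorems are proved in Appendix A.

## V. Learning the Optimal Cache Content: Zipf Profiles

Now let the $k$th largest rate be proportional to $k^{-\rho}$. For $0<\rho<1$, if $M\to\infty$ and $F/M\to\infty$, then
$$\kappa\sim\frac{UT}{F}\Big(\frac MF\Big)^{1-\rho}.$$
Let $V_\rho(\kappa,w)$ be the value (2) for the measure with tail
$$\bar\nu(x)=\big((1-\rho)\kappa/x\big)^{1/\rho}.$$
Write $\log^*z$ for the number of times $\ln$ must be applied to $z$ to obtain a value at most 1.

**Theorem 3.** *Fix $0<\rho<1$ and $w\ge0$. If $M\to\infty$, $F/M\to\infty$ and $I/F\to\kappa\in(0,\infty)$, then $G^*/F\to V_\rho(\kappa,w)$. As $\kappa\to\infty$,*
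$$\kappa-V_\rho(\kappa,w)=\ln\kappa-2\ln\ln\kappa+w\log^*\kappa+O(1),\tag{3}$$
*where the $O(1)$ term depends only on $\rho$ and $w$.*

Thus the cache size, catalogue size, demand and horizon affect the ratio $G^*/I$ only through $\kappa$.

The theorem also settles, in this limit, the tradeoff between sampling and switching regret raised in [1]. Let $w>0$ and consider policies with expected efficiency $G^*-o(F)$. Let the system grow first and $\kappa$ afterwards. Applying Theorem 1 and (3) to the same policies with fetch costs $0$ and $2w$ gives
$$\frac{I-\mathbb E[\text{hits}]}F=\ln\kappa-2\ln\ln\kappa+O(1),\qquad \frac{\mathbb E[\text{fetches}]}F=\log^*\kappa+O(1).$$
These values are attained by passes over the catalogue in which each test length is exponential in the previous one.

The next result removes (A1).

**Theorem 4.** *Fix $0<\rho<1$ and $w>0$. There are constants $c,\kappa_0>0$, depending on $\rho$ and $w$, such that*
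$$V_\rho(\kappa,w)=c\,\kappa^{1/(1-\rho)}\qquad\text{for }0<\kappa\le\kappa_0 .$$
*Whenever $M$, $F/M$ and $UT/F$ tend to infinity, at any relative speeds,*
$$G^*\sim F\,V_\rho(I/F,w).$$
*In particular, if $I\le\kappa_0F$, then $G^*\sim c\,M\,(UT/F)^{1/(1-\rho)}$.*

Early efficiency is therefore superlinear in both the horizon and the demand, and it is positive. By contrast, a policy that fetches every file once, as in the initialisation of [1], has negative efficiency whenever $\kappa<w$. Outside (A1), the policy used for Theorem 4 needs $\rho$ and $U$ to set the scale of its search.

Finally, we describe how skewness interacts with the fetch cost.

**Theorem 5.** *(a) As $\kappa\to0$, $V_\rho(\kappa,0)$ is of order $\kappa^{1/(1-\rho)}$ if $0<\rho<1/2$. If $1/2<\rho<1$, then*
$$V_\rho(\kappa,0)\sim\frac{\rho}{1-\rho}\,\Gamma\Big(2-\frac1\rho\Big)\big((1-\rho)\kappa\big)^{1/\rho}.$$
*(b) If $\rho=1$, $M\to\infty$, $F/M\to\infty$ and (A1) holds, then*
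$$G^*=(I-wF)_++o(F).$$

For $\rho<1/2$, a fetch cost changes only the constant in the early growth law. For $1/2<\rho<1$, which includes the value $0.56$ used in [1], any positive cost changes the exponent from $1/\rho$ to $1/(1-\rho)$. At $\rho=1$ there is a sharp break-even point at $I=wF$.

## VI. Conclusions

We have determined the first-order optimal efficiency of a cache that learns a large, skewed catalogue from its own hits and pays for every fetch. On the time scale $I\asymp F$, the bandit problem reduces to the deterministic program (2), whose value can be approached without knowing the popularity law. For Zipf profiles this gives a superlinear early growth law, a regret expansion with an iterated-logarithm switching term, and two thresholds in the skewness.

The results are asymptotic, and we have not estimated the rate of convergence. They do not cover unequal file sizes, a cache that holds a fixed fraction of the catalogue, or profiles with a dominant file, such as Zipf profiles with $\rho>1$.

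## Appendix A: Proofs of Theorems 1 and 2

We use four standard facts.

- **(F1)** If $X$ is Poisson with mean $m$, then $\mathbb P(|X-m|>z)\le2e^{-z^2/(2(m+z))}$.
- **(F2)** Let $K$ be a counting process with continuous compensator $A$, and let $\eta>0$. Then $\exp(\eta K-(e^\eta-1)A)$ is a supermartingale. Hence, with probability at least $1-e^{-\eta z}$, we have $K(t)\le\frac{e^\eta-1}{\eta}A(t)+z$ for all $t$.
- **(F3)** For $1\le k\le n$, $\mathbb P(\mathrm{Bin}(n,k/n)=k)\ge e^{-k}k^k/k!\ge1/(e\sqrt k)$.
- **(F4)** For $z>0$, $\mathbb E(|X-\mathbb EX|-z)_+\le\mathrm{Var}(X)/(4z)$.

Recall that $T=F/M$. With $\mu=U/F$, conditions (A1)–(A3) give
$$\theta_{\max}=o(M),\qquad \mu\ln T\to0,\qquad \mu\to0.$$
Constants in $O(\cdot)$ depend only on $w$ and the upper bound on $\kappa$. Constants $C_\eta$ depend only on $\eta$, which is fixed as the system grows.

### A. Two properties of $H$

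**Property 1.** *We have*
$$H_\nu(g,m)=\int_0^\infty\min\Big\{m,\int_{(x,\infty)}g\,d\nu\Big\}dx=\inf_{p>0}\Big\{pm+\int(x-p)_+\,g\,d\nu\Big\}.\tag{4}$$

This is the usual solution of a fractional knapsack: fill from the largest rate downwards, and let $p$ be the cutoff. It follows that $H_\nu$ is monotone, concave and positively homogeneous in $(g,m)$. The first formula also shows that, for $g\le g'$, the difference $H_\nu(g',m)-H_\nu(g,m)$ is nondecreasing in $m$.

**Property 2.** *Let $a>0$, $\lambda\ge1$ and*
$$d(\nu_1,\nu_2)=\int_a^\infty\big(\bar\nu_1(\lambda x)-\lambda\bar\nu_2(x)\big)_+dx .$$
*For every concave nondecreasing $g:[0,\infty)\to[0,1]$ and every $m\le1$,*
$$H_{\nu_1}(g,m)\le\lambda^3\big(H_{\nu_2}(g,m)+a+2d(\nu_1,\nu_2)\big).$$

*Proof.* Restricting the infimum in (4) to $p\ge a$ increases it by at most $a$. For such a $p$, put $\varphi(x)=(x-p)_+g(x)$. Concavity gives $0\le\varphi'\le2$ and $(x-\lambda p)_+g(x)\le\lambda^2\varphi(x/\lambda)$. Therefore
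$$H_{\nu_1}(g,m)\le\lambda pm+\lambda^2\int_a^\infty\varphi'(x)\,\bar\nu_1(\lambda x)\,dx\le\lambda^3\Big(pm+\int\varphi\,d\nu_2+2d(\nu_1,\nu_2)\Big).$$
Minimise over $p\ge a$. ∎

### B. Proof of Theorem 1

Fix $0<\eta<1/256$, and put $a=\sqrt\eta$ and $b=a^{-1}\ln(1/\eta)$. The *exposure* of a file is the total time for which it has been cached. By memorylessness, we may generate its hits on its own exposure clock.

*1) Popular and silent files.* Call a file *popular* if $\theta_f>a$. There are at most $F\mu/a=o(F)$ popular files. For $j\ge1$, let $r_j=a(1+\eta)^j$. Class $j$ consists of the $N_j$ files with rates in $(r_j/(1+\eta),r_j]$.

Generate the requests of a file in class $j$ by thinning a Poisson process of *virtual* requests of rate $r_j$. Let $E_f$ be the exposure at its first virtual request. For an unpopular file, let $E_f$ be the exposure at its first request.

Call a file *silent* if it is unpopular and $E_f>b$. The expected number of files that are not silent is at most $F\mu/a+F\mu b=o(F)$. So the event $\mathcal E$ that at least $(1-\eta)F$ files are silent has probability $1-o(1)$.

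A file becomes *open* when its exposure reaches $\min\{E_f,b\}$. Let $y_f(t)$ be its exposure at time $t$, stopped when it opens, and put
$$\bar g_t(x)=\frac1F\sum_f\big(1-e^{-xy_f(t)}\big).$$

*2) The number of open files.* We claim that for each nonempty class there is a variable $Z_j\ge0$, with $\mathbb E[Z_j\mathbf 1_{\mathcal E}]\le C_\eta$, such that
$$\#\{\text{open files of class }j\text{ at time }t\}\le N_j\big(\bar g_t(r_j)+6\eta\big)+Z_j\quad\text{for all }t.\tag{5}$$

Write $r=r_j$ and $N=N_j$. Condition on the request clocks of all files outside class $j$, and suppose that $\mathcal E$ holds. Condition also on the labels of all files that are neither silent nor in class $j$.

Among the remaining $n$ labels, call those of class $j$ *marked*. The marked labels form a uniform $N$-subset, and their thresholds $E_f$ are independent exponentials of rate $r$.

None of these $n$ labels produces a hit before it opens. We may therefore postpone choosing which file a label carries until it opens. At that moment, take the next file from a randomly shuffled list of class $j$ if the label is marked, and from a randomly shuffled list of silent files otherwise. For a marked label, also generate the thinning and the later requests at that moment. This leaves the law of the run unchanged.

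Consider a second experiment in which the $n$ labels are marked independently, each with probability $q=N/n$. Stop the run if a list is exhausted. Conditioned on exactly $N$ marks, this is the original experiment. By (F3), probabilities in the original experiment are at most $e\sqrt N$ times those in the second.

Let $K(t)$ count the marked labels opened by a virtual request. In the second experiment, independence across labels shows that a cached, unopened label with exposure $y$ contributes to $K$ at rate
$$\frac{qre^{-ry}}{1-q+qe^{-ry}}\le\frac q{1-q}\,re^{-ry}.$$
Since $q/(1-q)\le N/((1-\eta)F)$, the compensator of $K$ is at most $N\bar g_t(r)/(1-\eta)$.

Apply (F2) with $\eta N+z$ in place of $z$. Using $\bar g_t\le1$ and $\frac{e^\eta-1}{\eta(1-\eta)}\le1+3\eta$, we obtain, in the original experiment,
$$\mathbb P\big(\exists t:\ K(t)>N(\bar g_t(r)+4\eta)+z\big)\le e\sqrt N\,e^{-\eta^2N}e^{-\eta z}\le C_\eta e^{-\eta z}.$$
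So the largest positive excess of $K(t)$ over $N(\bar g_t(r)+4\eta)$ has mean at most $C_\eta$.

Every other open file of class $j$ has $E_f>b$. The number of class members with $E_f>b$ is binomial, with success probability at most $e^{-ab}=\eta$. By (F4), its positive excess over $2\eta N$ has mean at most $1/4$. Adding the two excesses proves (5).

*3) From a run to a plan.* Fix a run, and choose a file uniformly at random. Its function $y_f$ grows at unit speed on finitely many intervals, each of which begins with a fetch. Replace each interval by a jump of the same total size, placed uniformly within the interval. Rescale the horizon to $[0,1]$.

The mean exposure is unchanged, so this defines a plan $Y$. In this plan, $Mu(s)$ is the number of cached, unopened files at time $sT$, and $F\,\mathbb EJ$ is at most the number of fetches in the run.

At any time, the replacement changes $y_f$ for at most $M$ files. Hence $\bar g_{sT}\le g_s+M/F\le g_s+\eta$ in large systems. By concavity, $\bar g_t(r_j)\le\bar g_t(x)+\eta$ for every rate $x$ in class $j$.

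Suppose that $k_j$ open files of class $j$ are cached at time $sT$. Define $h=(k_j-Z_j)_+/N_j$ on that class, and $h=0$ on $[0,a]$. Then $\int h\,d\nu\le1-u(s)$, and (5) gives
$$h\le\tilde g_s:=\min\{1,g_s+8\eta\}\,\mathbf 1_{(a,\infty)}.$$
By (1), the total rate of these files is at most
$$(1+\eta)M\,H_\nu(\tilde g_s,1-u(s))+\sum_jr_jZ_j .$$

Unpopular files contribute at most $aMT=aF$ over the horizon. Popular files contribute at most $\sum_{f\text{ popular}}\theta_fE_f$ before they open. Thus
$$\frac GF\le\int_0^1H_\nu(\tilde g_s,1-u(s))\,ds-w\,\mathbb EJ+a+\eta\kappa+W,\tag{6}$$
where
$$W=\frac1F\sum_{f\text{ popular}}\theta_fE_f+\frac1M\sum_jr_jZ_j .$$
Each $\theta_fE_f$ has mean at most 1. The sum of $r_j$ over nonempty classes is at most $C_\eta\theta_{\max}=o(M)$. Hence $\mathbb E[W\mathbf 1_{\mathcal E}]=o(1)$.

*4) Removing the slack.* Put $\zeta=8\eta/(1-e^{-a})\le16\sqrt\eta<1$. Define a new plan as follows. With probability $\zeta$ it makes a unit jump, at a uniform time in $[0,\zeta]$. Independently, it then follows the increments of $Y$, delayed by $\zeta$.

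For $x>a$, its discovery probability at time $s+\zeta$ is at least
$$g_s+8\eta(1-g_s)\ge(1-8\eta)\tilde g_s .$$
Its value is at most $V(\nu,w)$, so
$$\int_0^1H_\nu(\tilde g_s,1-u(s))\,ds-w\,\mathbb EJ\le V(\nu,w)+8\eta\kappa+\zeta(\kappa+w).$$
Insert this in (6), and use $G\le\kappa F$ outside $\mathcal E$. We get
$$\mathbb E(G/F-V)_+\le O(\sqrt\eta)+o(1).$$
Letting $\eta\to0$ completes the proof. ∎

### C. Proof of Theorem 2

*1) The rounds finish in time.* Condition on the chosen plan. In round $i\ge1$, the scheduled test lengths are independent and bounded by $\bar y$. Their sum has mean at most $(1-2\eta)u_iF/R$. A file is audited with probability at most $\theta_f\,\mathbb EY(1)\le\theta_f$, so the expected total audit time is at most $DF\mu=o(F)$.

The reserved slots supply at least $((1-2\eta)u_i+\eta)F/R$ units of time. The work finishes if this supply exceeds the total work by $M(\bar y+D)=o(F)$. By the Chebyshev and Markov inequalities, this happens with probability $1-o(1)$, uniformly over plans. The same argument applies to the pilot, whose tests need $\eta F/2$ units on average out of $\eta F$.

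We may therefore analyse an idealised run in which every round finishes. The real run makes no more fetches, and loses at most $o(1)\cdot I=o(F)$ in expected traffic.

*2) The audits are accurate.* Generate an audit estimate for every file in advance, once for the pilot and independently for the later rounds. Call an estimate *bad* if
$$|\hat\theta_f-\theta_f|>\eta\max\{\theta_f,\eta\}.$$
By (F1) and the choice of $D$, this has probability at most $2T^{-4\max\{\theta_f/\eta,1\}}$. Also $\mathbb E(\theta_f+\hat\theta_f)^2\le(2\theta_f+1)^2$. For either set of estimates, Cauchy–Schwarz gives
$$B:=\sum_{f\text{ bad}}(\theta_f+\hat\theta_f),\qquad \mathbb EB=O(F/T^2)=o(M).\tag{7}$$

*3) The pilot evaluates all plans.* The pilot audits file $f$ with probability $q_f=\frac\eta2(1-e^{-\theta_f})$, independently across files. Define the inverse-probability estimator
$$\nu^\circ=\frac1M\sum_{f\text{ audited}}\frac{\delta_{\theta_f}}{q_f}.$$
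For $x\ge\eta$, its tail $\bar\nu^\circ(x)$ has mean $\bar\nu(x)$ and variance at most $C_\eta\bar\nu(x)/M$. Both tails vanish for $x\ge\theta_{\max}$. By (F4),
$$\mathbb E\int_\eta^\infty\big(|\bar\nu^\circ(x)-\bar\nu(x)|-\eta\bar\nu(x)\big)_+dx\le C_\eta\theta_{\max}/M=o(1).\tag{8}$$

Put $\lambda=(1+\eta)/(1-\eta)$, and let $x\ge\eta$. If an estimate is not bad, then $\hat\theta_f>\lambda x$ implies $\theta_f>x$, and $\theta_f>\lambda x$ implies $\hat\theta_f>x$. In either case, concavity shows that
$$1-\eta\le\frac{1-e^{-\hat\theta_f}}{1-e^{-\theta_f}}\le1+\eta .$$
Consequently,
$$\hat\nu((\lambda x,\infty))\le\frac{\bar\nu^\circ(x)}{1-\eta}+e_1(x),\qquad \bar\nu^\circ(\lambda x)\le(1+\eta)\,\hat\nu((x,\infty))+e_2(x).$$
The terms $e_1,e_2$ come from bad estimates, and their integrals over $[\eta,\infty)$ are at most $C_\eta B/M$.

Take $a=\eta$ in Property 2. By (7) and (8), both $d(\hat\nu,\nu)$ and $d(\nu,\hat\nu)$ have mean $o(1)$. Every $g_s$ is concave and nondecreasing, so
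$$\mathbb E\sup_Y|v(\hat\nu,Y)-v(\nu,Y)|\le O(\eta)+o(1).$$
The chosen plan therefore satisfies
$$\mathbb E\,v(\nu,Y)\ge V(\nu,w)-O(\eta)-o(1).\tag{9}$$

*4) The algorithm realises its plan.* Condition on the chosen plan and write $g^i=g_{i/R}$. Before round $i$, a file with $\theta_f>\eta$ has been audited with probability at least
$$(1-2\eta)(1-e^{-\eta\bar y})\,g^{i-1}(\theta_f)\ge(1-3\eta)\,g^{i-1}(\theta_f).$$
These events are independent across files.

Let $h$ attain $H_i:=H_\nu(g^{i-1},1-u_i)$. Thin the audited files to a set that contains each file with $\theta_f>\eta$ independently, with probability $(1-3\eta)h(\theta_f)$. Its expected total rate is at least $(1-3\eta)M(H_i-\eta)$.

The size of this set has mean at most $(1-2\eta)M(1-u_i)$ and variance at most $M$. On the other hand,
$$M-m_i\ge(1-2\eta)M(1-u_i)+\eta M-1 .$$
So the set fits in the available slots with probability $1-o(1)$, even after conditioning on the inclusion of any one file. The best $M-m_i$ audited files thus have expected total rate at least $M(H_i-O(\eta)-o(1))$.

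On any set of at most $M$ files, the estimation errors sum to at most $\eta(\kappa+\eta)M+B$. Choosing files by their estimates loses at most twice this amount. By (7), the expected traffic in round $i$ is at least $\frac FR(H_i-O(\eta)-o(1))$.

Next, Property 1 and Jensen's inequality give
$$\begin{aligned}\int_0^1H_\nu(g_s,1-u(s))\,ds&\le\frac1R\sum_{i=1}^RH_\nu(g^i,1-u_i)\\&\le\frac1R\sum_{i=1}^R\big[H_i+H_\nu(g^i,1)-H_\nu(g^{i-1},1)\big]\\&\le\frac1R\sum_{i=1}^{R-1}H_i+\frac{2\kappa}R .\end{aligned}$$

The tests after the pilot need at most $F\,\mathbb EJ$ fetches on average. The pilot needs $\eta F/2$ on average, and the serving slots need at most $RM=o(F)$. Hence $\mathbb EG/F\ge\mathbb E\,v(\nu,Y)-O(\eta)-o(1)$, and (9) proves the bound for TAS.

Letting $R\to\infty$ and using Theorem 1 gives $G^*=FV(\nu,w)+o(F)$. ∎

## Appendix B: Proof of Theorem 3

Put $\alpha=1/\rho$ and $L=(1-\rho)\kappa$. From now on, constants may depend on $\rho$ and $w$ but not on $\kappa$.

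### A. The limit

We have $T\theta_{\max}/I=O(M^{\rho-1})$ and $\frac MFUT/I\sim(M/F)^\rho$, so (A2) and (A3) hold.

In normalised units the $M$th largest rate tends to $L$. Thus $\bar\nu(x)\to(L/x)^\alpha$, and the tails are bounded by a fixed multiple of $x^{-\alpha}$. They therefore converge in $L^1([a,\infty))$ for every $a>0$. Property 2 with $\lambda=1$ gives $V(\nu,w)\to V_\rho(\kappa,w)$, and Theorem 2 gives the first claim. The same argument shows that $V_\rho$ is continuous in $\kappa$.

Divide rates by $L$, and multiply exposures and times by $L$. Then
$$V_\rho(\kappa,w)=\sup_Y\Big\{\int_0^LH_{\nu_0}(g_t,1-u(t))\,dt-w\,\mathbb EJ\Big\},\qquad\bar\nu_0(x)=x^{-\alpha},\tag{10}$$
where plans now run on $[0,L]$. In particular, $V_\rho$ is nondecreasing in $\kappa$. Define
$$\Phi(p)=p+\frac{p^{1-\alpha}}{\alpha-1},\qquad \Delta(p,y)=\int(x-p)_+e^{-xy}\,d\nu_0 .$$
Note that $L\Phi(1)=\kappa$.

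### B. Lower bound on the regret

Use $p(t)=1+1/(1+t)$ in (4). Since $\Phi'(1)=0$ and $\Phi''\le\alpha$ on $[1,\infty)$, we have $\int_0^L\Phi(p(t))\,dt\le\kappa+\alpha/2$. Also $\int pu\,dt=\mathbb E\int p\,dY$. Hence every plan, of value $v$ in (10), satisfies
$$\kappa-v\ge\mathbb E\Big[Y(L)+\int_0^L\frac{dY(t)}{1+t}+\int_0^L\Delta(p(t),Y(t))\,dt+wJ\Big]-\frac\alpha2 .\tag{11}$$

We bound the bracket for each realisation of $Y$. For $1\le p\le2$, integration over $[p,p+1/(1+y)]$ gives
$$\Delta(p,y)\ge\frac{c_1e^{-py}}{(1+y)^2}\ge c_1e^{-4y}$$
for some $c_1\in(0,1]$.

First let $y=Y(L)$. If $y\le\ln L$, then $p(t)\le1+2/L$ on $[L/2,L]$ implies, for large $L$,
$$y+\int_{L/2}^L\Delta(p(t),Y(t))\,dt\ge y+\frac{c_2Le^{-y}}{(\ln L)^2}\ge\ln L-2\ln\ln L-O(1).\tag{12}$$
The final bound is immediate if $y>\ln L$.

Next put
$$S=2+\int_0^L\frac{dY(t)}{1+t}+\int_0^{L/2}e^{-4Y(t)}\,dt .$$
Let $t_1<\dots<t_k$ be the jumps before $L/2$, and put $t_{k+1}=L/2$. The definition of $S$ gives
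$$t_1\le S,\qquad Y(t_j)\le S(1+t_j),\qquad t_{j+1}\le Se^{4Y(t_j)} .$$
With $z_j=S(1+t_j)\ge2$, it follows that $z_{j+1}\le2z_j^2e^{4z_j}\le e^{6z_j}$, and hence $7z_{j+1}\le e^{7z_j}$. Since $7z_{k+1}\ge L$,
$$\log^*L\le J+\log^*\big(7S(1+S)\big).$$
The last term grows more slowly than $S$, so
$$c_1(S-2)+wJ\ge w\log^*L-O(1).\tag{13}$$
The bracket in (11) is at least the sum of the left sides of (12) and (13). This proves the lower bound in (3).

### C. Upper bound on the regret

Start from $\ln L-2\ln\ln L$, and apply the map $y\mapsto4\ln y$ until the value is at most 100. List the resulting values as $y_1<\dots<y_k$, and put $y_0=0$. For $y>100$ we have $(4\ln y)/8\le\ln(y/8)$ and $4\ln y\le y/2$. Therefore $k\le\log^*L+O(1)$ and $\sum_j1/y_j=O(1)$.

The plan makes $k$ consecutive passes. Put $u_j=e^{-y_{j-1}/2}$, so that $u_j=y_j^{-2}$ for $j\ge2$. Pass $j$ lasts $(y_j-y_{j-1})/u_j$. At a uniform time within it, $Y$ jumps from $y_{j-1}$ to $y_j$. The passes take total time $O(\ln^3L)$, which is less than $L$ for large $L$.

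The top mass $1-u_j$ of $\nu_0$ lies on rates at least 1. During pass $j$ we therefore have
$$H_{\nu_0}(g_t,1-u_j)\ge\frac{(1-u_j^2)(1-u_j)^{1-\rho}}{1-\rho}\ge\Phi(1)-u_j-\frac{2u_j^2}{1-\rho},$$
using $(1-u)^{1-\rho}\ge1-(1-\rho)u-u^2$. The traffic lost during the passes is at most
$$\sum_j(y_j-y_{j-1})\Big(1+\frac{2u_j}{1-\rho}\Big)\le y_k+O(1).$$

After the passes, hold all discovered files of rate above 1. The vacant mass is $\delta=\int_{x>1}e^{-xy_k}d\nu_0\le e^{-y_k}$. For large $L$ it can be filled with discovered files of rates in $(1-2\delta,1]$. The remaining loss per unit time is at most
$$\Delta(1,y_k)+2\delta^2\le\frac{\alpha e^{-y_k}}{y_k^2}+2e^{-2y_k}=O(1/L).$$
The total regret is thus at most $y_k+wk+O(1)$, which proves (3). ∎

## Appendix C: Proof of Theorem 4

By passing to subsequences, we may assume that $\kappa=I/F$ converges in $[0,\infty]$. We treat $\kappa\to0$ first.

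*1) A random subcatalogue.* Fix $\kappa'>0$ and let
$$F'=\Big\lceil M\Big(\frac{UT}{\kappa'F}\Big)^{1/(1-\rho)}\Big\rceil\sim F\Big(\frac\kappa{\kappa'}\Big)^{1/(1-\rho)}.$$
Then $F'/M\to\infty$ and $F'=o(F)$. Choose $F'$ files uniformly at random. Let $\nu'$ be the normalised measure of this subcatalogue, with atoms at $\theta_fMT/F'$.

The count $M\bar\nu'(x)$ is hypergeometric. Since $\theta_{\max}\sim(1-\rho)UF^{\rho-1}$, counting the ranks above the threshold gives
$$\mathbb E\bar\nu'(x)\to\Big(\frac{(1-\rho)\kappa'}x\Big)^\alpha,\qquad \mathbb E\bar\nu'(x)\le C_{\kappa'}x^{-\alpha},\qquad \mathrm{Var}\,\bar\nu'(x)\le\frac{\mathbb E\bar\nu'(x)}M .$$
By dominated convergence, for every $a>0$,
$$\mathbb E\int_a^\infty\Big|\bar\nu'(x)-\Big(\frac{(1-\rho)\kappa'}x\Big)^\alpha\Big|\,dx\to0 .\tag{14}$$
Property 2 shows that $V(\nu',w)\to V_\rho(\kappa',w)$ and $H_{\nu'}(1,1)\to\kappa'$ in mean.

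For each $\epsilon>0$, the largest atom exceeds $\epsilon M$ with probability at most $C_{\kappa'}M(\epsilon M)^{-\alpha}\to0$. The average normalised rate has expectation asymptotic to $\kappa'(M/F')^\rho$. So (A1)–(A3) hold for the subcatalogue, with deterministic error bounds, on events of probability $1-o(1)$.

Theorems 1 and 2 hold for every sequence of profiles, and hence uniformly on these events. The complementary events contribute $o(F')$ to both bounds, because $H_{\nu'}(1,1)$ converges in mean and TAS makes $O(RF')$ fetches. Running TAS on the subcatalogue gives
$$G^*\ge F'\big(V_\rho(\kappa',w)-o(1)\big).\tag{15}$$

*2) The converse for small $\kappa'$.* Put $p=w/4$ and
$$X_f=T\Big(\theta_f-\frac{pF'}{MT}\Big)_+ .$$
The average of $X_f$ over the subcatalogue is $\int(x-p)_+d\nu'$. By (14), it converges in mean to
$$\beta=\frac{((1-\rho)\kappa')^\alpha\,p^{1-\alpha}}{\alpha-1}.$$
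Choose $\kappa_0$ so that $\beta<w/8$ for all $\kappa'\le\kappa_0$, and fix such a $\kappa'$. Then $\sum_{f=1}^FX_f\le wF/8$ in large systems.

Take any policy and a uniformly random assignment. Number the files in the order of their first fetch, and complete the list at random. This is a uniformly random ordering of the catalogue. Let $n$ be the number of distinct files fetched.

If the policy is stopped just before it fetches file $F'+1$, it becomes a policy for the random subcatalogue. Theorem 1 and $V\ge0$ give
$$\mathbb E[G\,\mathbf 1_{\{n\le F'\}}]\le F'\big(V_\rho(\kappa',w)+o(1)\big).$$

The traffic in any run is at most $pF'+\sum_{i\le n}X_i$. So on $\{n>F'\}$,
$$G\le\Big(\sum_{i\le F'}X_i-\frac{3wF'}4\Big)+\sum_{F'<i\le n}(X_i-w).$$
The positive part of the first bracket has mean $o(F')$.

The second sum has nonpositive expectation. To see this, note that the event $\{n\ge i\}$ is decided before file $i$ is drawn. For $i\le F/2$, the conditional mean of $X_i$ is at most $(wF/8)/(F/2)=w/4$. If $n>F/2$, the terms $X_i$ with $i>F/2$ total at most $wF/8\le\frac w2(n-F')$, since $F'\le F/4$ eventually.

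Thus (15) is tight for $\kappa'\le\kappa_0$, and
$$\frac{G^*}{F\kappa^{1/(1-\rho)}}\to\frac{V_\rho(\kappa',w)}{\kappa'^{\,1/(1-\rho)}} .$$
The left side does not involve $\kappa'$, so the right side is a constant $c$ on $(0,\kappa_0]$. By (3), $V_\rho(\kappa',w)>0$ for large $\kappa'$. Since (15) holds for every $\kappa'$, we get $c>0$. This proves the power law and the case $\kappa\to0$.

*3) The other cases.* The function $V_\rho(\cdot,w)$ is continuous, and by monotonicity it is now known to be positive. So Theorem 3 covers a finite positive limit of $\kappa$.

If $\kappa\to\infty$, divide the horizon into $\lfloor\kappa/\kappa'\rfloor$ equal blocks and restart TAS in each. This gives $\liminf G^*/I\ge V_\rho(\kappa',w)/\kappa'$. By (3), the right side tends to 1 as $\kappa'\to\infty$. Since $G^*\le I$, we obtain $G^*\sim I\sim FV_\rho(\kappa,w)$. ∎

## Appendix D: Proof of Theorem 5

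*Part (a).* Use (10) with $w=0$ and $L\to0$. By Jensen's inequality, every plan has
$$g_t(x)\le1-e^{-xt}\le xL .$$

If $\alpha>2$, then (4) gives $H_{\nu_0}(g_t,1)\le p+\alpha Lp^{2-\alpha}/(\alpha-2)$. Taking $p=L^{1/(\alpha-1)}$ yields $V_\rho(\kappa,0)=O(\kappa^{1/(1-\rho)})$. The matching lower bound follows from $V_\rho(\kappa,0)\ge V_\rho(\kappa,1)$ and Theorem 4.

If $1<\alpha<2$, then
$$\int x(1-e^{-xy})\,d\nu_0=C_\alpha y^{\alpha-1},\qquad C_\alpha=\frac{\alpha\,\Gamma(2-\alpha)}{\alpha-1}.$$
Hence $V_\rho(\kappa,0)\le C_\alpha L^\alpha/\alpha$.

For the reverse bound, fix $\epsilon\in(0,1)$ and take $Y(t)=\delta\lfloor(1-\epsilon)t/\delta+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. This plan has $u=1-\epsilon$, so all discovered files of rate above $\epsilon^{-\rho}$ fit in the remaining slots. Smaller rates contribute at most $y\int_0^{\epsilon^{-\rho}}x^2d\nu_0=O_\epsilon(y)$ to the integral above. Letting $\delta\to0$ gives
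$$V_\rho(\kappa,0)\ge(1-\epsilon)^{\alpha-1}C_\alpha L^\alpha/\alpha-O_\epsilon(L^2).$$
Let $L\to0$ and then $\epsilon\to0$.

*Part (b).* Write $h_M=\sum_{k\le M}1/k$. The normalised rates are $\kappa M/(kh_M)$. Conditions (A2) and (A3) hold because $h_M\to\infty$ and $h_F/h_M\le1+\ln(F/M)$.

For any plan, let $q=\mathbb P(J\ge1)$, so that $g_s\le q$. The $M$th largest rate is $\kappa/h_M$, and $\bar\nu\le1$ above it. By (4), $H_\nu(q,1)\le q\kappa+\kappa/h_M$. Therefore
$$V(\nu,w)\le\max_{0\le q\le1}q(\kappa-w)+o(1)=(\kappa-w)_++o(1).$$

Conversely, let $Y$ make one jump of size $\epsilon$, at a uniform time in $[0,\epsilon]$. Among the top $M$ files, those of rate at most $\epsilon^{-2}$ contribute $O_\epsilon(\ln h_M/h_M)=o(1)$ to $\kappa$. This plan has value at least
$$(1-\epsilon)(1-e^{-1/\epsilon})\kappa-w-o(1).$$
The plan with no jumps has value zero. Hence $V(\nu,w)=(\kappa-w)_++o(1)$, and Theorem 2 completes the proof. ∎
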